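\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Extreme Points of Arbitrary Rank That Are Exposed in All Sections of Dimension $\aleph_n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorokhovik showed that every proper face of a convex set in a real vector space is represented by a linearly ordered family of affine functions, called a cortege. We show that strong assumptions on small sections of the set put no restriction on the order type of this family. For each integer $n\ge0$ and each nonempty linear order $L$ we construct a convex set whose finite-dimensional sections are polytopes, with an extreme point that is exposed in every section of dimension at most $\aleph_n$. The point is represented by a cortege of type $L$, and every cortege representing it contains a copy of $L$. More generally, every proper face can be replaced by such an extreme point without changing the class of linear orders into which a representing cortege can be embedded. These results are proved in ZFC. In contrast, if all proper faces of all sections of at most countable dimension are exposed, then each proper face has a cortege containing no copy of the rationals. Whether exposedness of a face in all sections of some fixed dimension bounds the cardinality needed for its cortege depends on set theory: it does not if $\mathbf V=\mathbf L$, and it does if there is a strongly compact cardinal.
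\end{abstract}

\section{Introduction}\label{s1}

All vector spaces below are real and carry no topology. Dimension means the cardinality of a Hamel basis. We work in ZFC and state any further set-theoretic assumption where it is used.

Let $Q$ be a convex subset of a vector space $X$. A convex set $F\subset Q$ is a \textit{face} of $Q$ if it contains both endpoints of each segment in $Q$ whose relative interior it meets. The face is \textit{proper} if $\varnothing\ne F\ne Q$. A proper face is \textit{exposed} if some affine function vanishes on $F$ and is positive on $Q\setminus F$. It is \textit{lexicographically exposed} if it can be reached from $Q$ by passing to an exposed face finitely many times. A \textit{section} of $Q$ is its intersection with an affine manifold $M$, and by the dimension of the section we mean $\dim M$. A \textit{polytope} is the convex hull of a finite set.

A linearly ordered family $\mathcal F$ of affine functions on $X$ is a \textit{cortege} \cite{GS,Gor25} if it has the following two properties:

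(C1) each member of $\mathcal F$ maps the set of common zeros of its predecessors onto $\mathbb R$;

(C2) at each $x\in X$ either all members vanish, or there is a first member $f_x$ that does not vanish.

The associated \textit{step-affine function} $u_{\mathcal F}$ equals $0$ at points of the first kind and $f_x(x)$ at points of the second kind. It is \textit{step-linear} if all members of $\mathcal F$ are linear. By the \textit{rank} of a cortege we mean its order type.

\begin{definition}\label{d1}
Let $F$ be a proper face of $Q$. A cortege $\mathcal F$ \textit{represents} $F$ if $u_{\mathcal F}$ vanishes on $F$ and is positive on $Q\setminus F$. The face \textit{admits} a linear order $L$ if some cortege representing it is order isomorphic to a subset of $L$. The face is \textit{exposed in the section} $Q\cap M$ if some affine function vanishes on $F\cap M$ and is positive on $(Q\setminus F)\cap M$.
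\end{definition}

Mart\'inez-Legaz \cite{ML} proved that in finite dimensions all proper faces are lexicographically exposed. D\'iaz Mill\'an and Roshchina \cite{DR} asked for an infinite-dimensional counterpart, and Gorokhovik \cite{Gor25} supplied one: every proper face is represented by a cortege, and the lexicographically exposed faces are those represented by finite corteges. He also gave equivalent descriptions by generalized semispaces and by compatible total preorders. Scott \cite{Scott} has since developed a description by maps into partially ordered vector spaces.

Gorokhovik's theorem allows corteges of any rank, and for general convex sets this is unavoidable. Let $L$ be a nonempty linear order, let $\mathbb R^{(L)}$ be the vector space with basis $(b_l)_{l\in L}$, and let
\begin{equation}\label{lex}
T_L:=\{x\in\mathbb R^{(L)}\setminus\{0\}\mid\text{the first nonzero coordinate of $x$ is positive}\}.
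\end{equation}
Such cones are classical \cite{HW,Klee56,GS}, and the staircase cone of \cite[Example~3.8]{Scott} is a special case. Every cortege representing the apex of $T_L\cup\{0\}$ contains a copy of $L$. Here, however, the cause is visible in planes. For $p<q$ the section spanned by $b_p$ and $b_q$ is not closed, and the apex is not exposed in it. One may therefore hope to improve the theorem, for instance to obtain a well-ordered cortege, when the small sections are well behaved.

Some failures of the passage from sections to the whole set are known. In uncountable dimension, a convex set with closed finite-dimensional sections need not be the solution set of a system of non-strict linear inequalities \cite{Klee53,MMT}. Under the axiom of constructibility $\mathbf V=\mathbf L$ there is a Boolean algebra with no strictly positive finitely additive measure, although all its subalgebras of cardinality at most $2^{\aleph_0}$ carry one (see \cite{MP}, where the result is attributed in essence to Farah and Veli\v{c}kovi\'c). These results concern the existence of real-valued functionals. We know of no earlier result that determines which ranks can be forced on a face that is exposed in all small sections.

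We show that all ranks can be forced. For each integer $n\ge0$, any proper face admits exactly the same linear orders as a certain extreme point that is exposed in all sections of dimension at most $\aleph_n$, in a convex set whose finite-dimensional sections are polytopes (Theorem~\ref{main}). In particular, every nonempty linear order is the least rank of such a point (Corollary~\ref{cor}).

We then examine how far the assumptions on sections can be strengthened. Every proper face of a polytope is exposed. If the same is required of sections of countable dimension, the rank does become restricted (Theorem~\ref{scat}). If only the given face is required to be exposed, and $\mathbf V=\mathbf L$, then no fixed dimension of sections yields a bound on the cardinality of the cortege (Theorem~\ref{large} and Corollary~\ref{ind}).

The construction uses variants of Kuratowski's induction on alephs \cite{Kur} and of the ramification argument of Erd\H{o}s and Rado \cite{ER}. It has analogues in other subjects: the graphs of Erd\H{o}s and Hajnal \cite{EH}, which are uncountably chromatic although their small subgraphs are not, and Shelah's $\aleph_n$-free abelian groups with trivial dual \cite{Sh}. The form of Theorem~\ref{main} resembles the sparse incomparability lemma for finite graphs \cite{NR}.

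\section{Some properties of corteges}\label{s2}

We first collect some elementary facts. Here and below, $N$ denotes a positive integer.

\begin{proposition}\label{p1}
Let $\mathcal F$ be a cortege of linear functions on $X$, and let $u=u_{\mathcal F}$.

$($i$)$ We have $u(tx)=tu(x)$ for all real $t$, and $u(x+y)>0$ whenever $u(x)>0$ and $u(y)\ge0$. The sets $\{u>0\}$, $\{u\ge0\}$ and $\{u\le0\}$ are convex cones.

$($ii$)$ If $u(x)>0$ and $u(y-Nx)\ge0$ for all $N$, then $u(y)>0$ and $f_y$ strictly precedes $f_x$.

$($iii$)$ Suppose that a linearly ordered family of linear functions, possibly with repetitions, satisfies {\rm (C2)}. Then the members that are the first nonvanishing member at some point form a cortege. At every point this cortege has the same first nonvanishing member, if any, as the original family.

$($iv$)$ If $A:Z\to X$ is linear, then $u\circ A$ is the step-linear function of a cortege that is order isomorphic to a subset of $\mathcal F$. If $A$ is onto, the subset can be taken to be all of $\mathcal F$.
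\end{proposition}

\textit{Proof.}
($i$) Homogeneity is clear. If $u(y)=0$, then all members vanish at $y$, so $u(x+y)=u(x)$. If $u(x)$ and $u(y)$ are positive, then the earlier of $f_x,f_y$ is positive at $x+y$, and its predecessors vanish there. The remaining assertions follow.

($ii$) Since $y=x+(y-x)$, we have $u(y)>0$. If $f_y$ did not strictly precede $f_x$, all predecessors of $f_x$ would vanish at both $x$ and $y$. For large $N$ we would then get $u(y-Nx)=f_x(y)-Nf_x(x)<0$.

($iii$) The first nonvanishing member at any point is retained, which gives (C2) and the last assertion. A retained member is nonzero somewhere on the subspace of common zeros of its predecessors. This gives (C1) and excludes repetitions.

($iv$) Apply ($iii$) to the family $(f\circ A)_{f\in\mathcal F}$. By (C1), each $f\in\mathcal F$ equals $f_x$ for some $x\in X$, so no member is discarded when $A$ is onto. \hfill$\square$

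\smallskip

Translations preserve the notions of Definition~\ref{d1}, so we may always assume that a given face contains the origin.

\begin{proposition}\label{p2}
Let $F$ be a proper face of a convex set $Q\subset X$, with $0\in F$. Put $Z:=X/{\rm span}\,F$, and let $T$ be the image of $Q\setminus F$ in $Z$. Then $T$ is a nonempty convex set and $0\notin T$. The face $F$ admits a linear order $L$ if and only if there is a cortege $\mathcal G$ of linear functions on $Z$ that is order isomorphic to a subset of $L$ and satisfies $u_{\mathcal G}>0$ on $T$.
\end{proposition}

\textit{Proof.}
By \cite[Proposition~1]{Gor25}, the set $Q\setminus F$ is convex and disjoint from ${\rm aff}\,F={\rm span}\,F$. This proves the first assertion.

All members of a cortege representing $F$ vanish on $F$, so they are linear and factor through $Z$. Since the quotient map is onto, the induced functions form a cortege $\mathcal G$ of the same rank, and $u_{\mathcal G}>0$ on $T$. Conversely, composing such a cortege $\mathcal G$ with the quotient map gives a cortege of the same rank that represents $F$. \hfill$\square$

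\section{Some properties of families of finite sets}\label{s3}

We write $[S]^k$ for the family of $k$-element subsets of $S$. Let $w:[S]^k\to\mathbb N$ and $e\in[S]^{k+1}$. A \textit{peak} of $e$ is any $v\in[e]^k$ at which $w$ attains its maximum over $[e]^k$.

The first proposition will produce exposing functions on small sections. Its proof follows the induction of \cite{Kur}.

\begin{proposition}\label{peak}
Let $n\ge0$ be an integer, let $|S|\le\aleph_n$, and let $g:[S]^{n+2}\to\mathbb N$. There is a function $w:[S]^{n+1}\to\mathbb N$ such that

$($i$)$ each $v\in[S]^{n+1}$ is a peak of only finitely many $e\in[S]^{n+2}$;

$($ii$)$ $w(v)>g(e)$ whenever $v$ is a peak of $e$.
\end{proposition}

\textit{Proof.}
For $n=0$ we may assume that $S\subset\mathbb N$. Choose $w(\{j\})$ strictly increasing in $j$ and greater than $g(\{i,j\})$ for all $i<j$ in $S$. The only peak of $\{i,j\}$, where $i<j$, is then $\{j\}$. Both assertions follow.

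Assume the proposition for $n$. Let $|S|\le\aleph_{n+1}$ and $g:[S]^{n+3}\to\mathbb N$. Well-order $S$ so that each set $S_\gamma:=\{s\in S\mid s<\gamma\}$, $\gamma\in S$, has cardinality at most $\aleph_n$. By recursion on $\gamma$ we define $w$ on those members of $[S]^{n+2}$ whose largest element is $\gamma$.

At stage $\gamma$ the function $w$ is already defined on $[S_\gamma]^{n+2}$. Put
$$
g_\gamma(d):=\max\{g(d\cup\{\gamma\}),\,w(d)\},\qquad d\in[S_\gamma]^{n+2}.
$$
Let $w_\gamma:[S_\gamma]^{n+1}\to\mathbb N$ be given by the induction hypothesis for $g_\gamma$, and set $w(v\cup\{\gamma\}):=w_\gamma(v)$ for $v\in[S_\gamma]^{n+1}$.

Now let $e\in[S]^{n+3}$, $\gamma=\max e$ and $d=e\setminus\{\gamma\}$. If $v$ is a peak of $d$ for $w_\gamma$, then $w(v\cup\{\gamma\})$ exceeds both $g(e)$ and $w(d)$. The set $d$ is the only member of $[e]^{n+2}$ that omits $\gamma$. Hence the peaks of $e$ for $w$ are exactly the sets $v\cup\{\gamma\}$, where $v$ is a peak of $d$ for $w_\gamma$. This proves ($ii$). Such a set determines $\gamma$ and $v$, and $v$ is a peak for $w_\gamma$ of only finitely many $d$. This proves ($i$). \hfill$\square$

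\smallskip

The second proposition will give the lower bound on the rank. We adapt the ramification argument of \cite{ER} so that the colour of the homogeneous set agrees with a label assigned to that set in advance.

\begin{proposition}\label{ram}
For every nonempty set $T$ and every integer $k\ge0$ there are a set $S$ and a map $\pi:[S]^{k+1}\to T$ with the following property. For each map $c:[S]^k\to T$ there is $e\in[S]^{k+1}$ such that
$$
c(v)=\pi(e)\quad\text{for all }v\in[e]^k.
$$
\end{proposition}

\textit{Proof.}
For $k=0$ take $S=T$ and $\pi(\{t\})=t$. Then $e=\{c(\varnothing)\}$ is as required.

Suppose that $S$ and $\pi$ work for $k$. We may assume that $S$ is an ordinal, so that each $i\in S$ is the set of its predecessors. Let $\Lambda$ be a cardinal greater than the number of maps $[S]^k\to T$. Let $S'$ be the set of all maps $S\to\Lambda$, and fix a well-ordering of $S'$.

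For distinct $a,b\in S'$ let $\Delta(a,b)$ be the least $i$ with $a(i)\ne b(i)$. For $e'\in[S']^{k+2}$ put
$$
\Delta(e'):=\{\Delta(a,b)\mid a,b\in e',\ a\ne b\}.
$$
Define $\pi'(e'):=\pi(\Delta(e'))$ if $\Delta(e')$ has exactly $k+1$ elements, and choose $\pi'(e')\in T$ arbitrarily otherwise. We show that $S'$ and $\pi'$ work for $k+1$.

Let $c:[S']^{k+1}\to T$ be given, and extend it in any way to all finite subsets of $S'$. For each $x\in S'$ we define elements $a^x_i\in S'$ by recursion on $i\in S$. Write $A^x_v:=\{a^x_j\mid j\in v\}$. Let $a^x_i$ be the least $a\in S'$ such that
\begin{equation}\label{rec}
a|_i=x|_i\quad\text{and}\quad c(A^x_v\cup\{a\})=c(A^x_v\cup\{x\})\ \text{ for all }v\in[i]^k.
\end{equation}
Such an element exists because $x$ itself satisfies \eqref{rec}. Define $h^x:[S]^k\to T$ by
$$
h^x(v):=c(A^x_v\cup\{x\}).
$$

Condition \eqref{rec} depends on $x$ only through $x|_i$, $h^x$ and the elements $a^x_j$ with $j<i$. By induction it follows that if $x|_i=y|_i$ and $h^x=h^y$, then $a^x_j=a^y_j$ for all $j\le i$. Thus, for each $i\in S$ and each map $s:i\to\Lambda$, the set
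$$
D(s):=\{a^y_i(i)\mid y\in S',\ y|_i=s\}
$$
has at most as many elements as there are maps $[S]^k\to T$. In particular, $D(s)\ne\Lambda$.

We can therefore construct $x\in S'$ recursively so that $x(i)\notin D(x|_i)$ for all $i\in S$. Fix this $x$. Since $a^x_i(i)\in D(x|_i)$, the map $a^x_i$ agrees with $x$ below $i$ and differs from it at $i$. Consequently
\begin{equation}\label{comb}
\Delta(a^x_i,x)=i\ \text{ for all }i,\qquad \Delta(a^x_i,a^x_j)=i\ \text{ for }i<j,
\end{equation}
and all the elements involved are distinct.

By the induction hypothesis there is $e\in[S]^{k+1}$ with $h^x(v)=\pi(e)$ for all $v\in[e]^k$. Put $e':=A^x_e\cup\{x\}$. By \eqref{comb}, this set has $k+2$ elements and $\Delta(e')=e$. Hence $\pi'(e')=\pi(e)$.

A member of $[e']^{k+1}$ that contains $x$ has the form $A^x_v\cup\{x\}$ with $v\in[e]^k$, so its colour is $h^x(v)=\pi(e)$. The only other member is $A^x_v\cup\{a^x_i\}$, where $i=\max e$ and $v=e\setminus\{i\}$. By \eqref{rec}, its colour is also $h^x(v)=\pi(e)$. \hfill$\square$

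\section{The construction of extreme points of prescribed rank}\label{s4}

As in \cite{GS,Gor25}, a \textit{halfspace} is a convex set with convex complement.

\begin{theorem}\label{main}
Let $n\ge0$ be an integer, and let $F_0$ be a proper face of a convex set $Q_0$. There are a vector space $X$ and a convex set $Q\subset X$, having $\{0\}$ as a proper face, such that

$($a$)$ every finite-dimensional section of $Q$ is a polytope;

$($b$)$ the face $\{0\}$ is exposed in every section of $Q$ of dimension at most $\aleph_n$;

$($c$)$ the face $\{0\}$ of $Q$ and the face $F_0$ of $Q_0$ admit the same linear orders.

More precisely, assume that $0\in F_0$, and let $Z$ and $T$ be associated with $F_0$ as in Proposition~\ref{p2}. Then there are a surjective linear map $P:X\to Z$ and a family of linear maps $J_v:Z\to X$ such that

$($d$)$ $P$ sends each point of $Q\setminus\{0\}$ to a positive multiple of a point of $T$;

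$($e$)$ every halfspace in $X$ that contains $Q\setminus\{0\}$ contains $J_v(T)$ for some $v$.
\end{theorem}

\textit{Proof.}
Put $k:=n+1$, and take $S$ and $\pi:[S]^{k+1}\to T$ from Proposition~\ref{ram}. Note that $S$ has at least $k+1$ elements. Let $X$ be the space of all families $x=(x_v)_{v\in[S]^k}$ of vectors of $Z$ with only finitely many nonzero terms. Let $J_v$ embed $Z$ as the $v$-th coordinate, and put $Px:=\sum_v x_v$. Clearly $P$ is onto. Define
$$
g_e:=\frac1{k+1}\sum_{v\in[e]^k}J_v\pi(e),\qquad
Q:={\rm conv}\bigl(\{0\}\cup\{g_e\mid e\in[S]^{k+1}\}\bigr).
$$

($d$) We have $Pg_e=\pi(e)\in T$, and in particular $g_e\ne0$. A nonzero point of $Q$ is a nontrivial nonnegative combination of the points $g_e$. Since $T$ is convex, ($d$) follows. As $0\notin T$, it also follows that no convex combination of nonzero points of $Q$ equals $0$. Thus $\{0\}$ is a proper face of $Q$.

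($a$) Let $x=\sum_e\beta_eg_e$ be a finite sum with $\beta_e\ge0$. Its $v$-th coordinate is
$$
x_v=\frac1{k+1}\sum_{e\supset v}\beta_e\,\pi(e).
$$
If $\beta_e>0$ for some $e\supset v$, then $x_v$ is a positive multiple of a point of $T$, and so $x_v\ne0$.

For a vector subspace $Y\subset X$ let $S_Y\subset S$ be the union of all sets $v$ such that $y_v\ne0$ for some $y\in Y$. If the above point $x$ lies in $Y$ and $\beta_e>0$, then every $k$-element subset of $e$ is contained in $S_Y$. Since $k\ge1$, we get $e\subset S_Y$. Therefore
\begin{equation}\label{sec}
Q\cap Y=Y\cap{\rm conv}\bigl(\{0\}\cup\{g_e\mid e\in[S_Y]^{k+1}\}\bigr).
\end{equation}

In the definition of $S_Y$ it suffices to let $y$ run through a basis of $Y$. So $S_Y$ is finite when $\dim Y$ is finite, and then $Q\cap Y$ is a polytope by \eqref{sec}. For a finite-dimensional affine manifold $M$, the set $Q\cap M$ is a section of the polytope $Q\cap{\rm span}\,M$, and hence is a polytope.

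($b$) If the affine manifold does not contain $0$, the constant function $1$ will do. So let $Y$ be a vector subspace with $\dim Y\le\aleph_n$. Then $|S_Y|\le\aleph_n$. By Proposition~\ref{peak} there is $w:[S_Y]^k\to\mathbb N$ such that, for each $v\in[S_Y]^k$, the set
$$
E_v:=\{e\in[S_Y]^{k+1}\mid v\text{ is a peak of }e\}
$$
is finite.

We choose linear functions $\varphi_v$ on $Z$, for $v\in[S_Y]^k$, such that
\begin{equation}\label{dom}
\varphi_v(\pi(e))>\sum_{v'\in[e]^k,\ w(v')<w(v)}|\varphi_{v'}(\pi(e))|\qquad\text{for all }e\in E_v.
\end{equation}
This is done by recursion on the natural number $w(v)$. If $E_v$ is empty, take $\varphi_v=0$. Otherwise the polytope ${\rm conv}\{\pi(e)\mid e\in E_v\}$ lies in $T$ and so misses the origin. Separating it from the origin within its finite-dimensional span, and extending linearly, we obtain a linear function on $Z$ that is positive on it. The finitely many right-hand sides of \eqref{dom} are already known, so a sufficiently large multiple of this function satisfies \eqref{dom}.

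Put $\varphi(x):=\sum_{v\in[S_Y]^k}\varphi_v(x_v)$ for $x\in X$. For $e\in[S_Y]^{k+1}$ we have
$$
(k+1)\varphi(g_e)=\sum_{v\in[e]^k}\varphi_v(\pi(e)).
$$
The set $e$ has at least one peak. By \eqref{dom}, the term of each peak is positive and exceeds the sum of the absolute values of all terms that do not come from peaks. Thus $\varphi(g_e)>0$. By \eqref{sec}, the linear function $\varphi$ is positive on $(Q\cap Y)\setminus\{0\}$.

($e$) Let $H$ be a halfspace containing $Q\setminus\{0\}$, and suppose that it contains none of the sets $J_v(T)$. For each $v\in[S]^k$ choose $c(v)\in T$ with $J_vc(v)\notin H$. By Proposition~\ref{ram} there is $e$ such that $c(v)=\pi(e)$ for all $v\in[e]^k$. Then $g_e$ is the average of the points $J_vc(v)$, $v\in[e]^k$. These points lie in the convex set $X\setminus H$, so $g_e\notin H$. This contradicts $g_e\in Q\setminus\{0\}$.

($c$) Suppose that $F_0$ admits $L$, and take a cortege $\mathcal G$ on $Z$ as in Proposition~\ref{p2}. By ($d$), the function $u_{\mathcal G}\circ P$ is positive on $Q\setminus\{0\}$. By Proposition~\ref{p1}($iv$), the face $\{0\}$ admits $L$.

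Conversely, let $\mathcal F$ be a cortege that represents $\{0\}$ and embeds in $L$. Its members vanish at $0$, so they are linear. By Proposition~\ref{p1}($i$), the set $\{u_{\mathcal F}>0\}$ is a halfspace. By ($e$), there is $v$ such that $u_{\mathcal F}\circ J_v$ is positive on $T$. Propositions~\ref{p1}($iv$) and~\ref{p2} now show that $F_0$ admits $L$. \hfill$\square$

\smallskip

Generalized semispaces, and the cones of strictly positive vectors of compatible total preorders, are halfspaces as well \cite{Gor25}. Statement ($e$) therefore applies to each of the three descriptions of faces in \cite{Gor25}.

\begin{corollary}\label{cor}
Let $n\ge0$ be an integer, and let $L$ be a nonempty linear order. There is a convex set $Q$ with a proper face $\{0\}$ that satisfies $($a$)$ and $($b$)$ of Theorem~\ref{main} and has the following property: $\{0\}$ is represented by a cortege of rank $L$, and every cortege representing it contains a subset order isomorphic to $L$.
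\end{corollary}

\textit{Proof.}
Apply Theorem~\ref{main} to $Q_0=T_L\cup\{0\}$ and $F_0=\{0\}$, with $T_L$ as in \eqref{lex}. Here $Z=\mathbb R^{(L)}$ and $T=T_L$. The coordinate functions form a cortege of rank $L$ whose step-linear function is positive on $T_L$. Composing it with the surjection $P$ gives a cortege of rank $L$ that represents the face $\{0\}$ of $Q$.

Now let $\mathcal G$ be any cortege representing $F_0$. For $p<q$ in $L$, the vectors $b_q$ and $b_p-Nb_q$ belong to $T_L$ for all $N$. By Proposition~\ref{p1}($ii$), the map $l\mapsto f_{b_l}$ is an order embedding of $L$ into $\mathcal G$. So every order admitted by $F_0$ contains a copy of $L$. By ($c$), the same holds for every order admitted by the face $\{0\}$ of $Q$, and in particular for every cortege representing it. \hfill$\square$

\smallskip

If $L$ has $m$ elements, we obtain a point that is lexicographically exposed in $m$ steps and in no fewer. If $L$ is not well-ordered, the point cannot be reached even by passing to exposed faces transfinitely often, with intersections taken at limit stages. Indeed, the exposing functions of such a process would yield a well-ordered representing cortege, by Proposition~\ref{p1}($iii$).

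\section{The rank of faces when all faces of countable-dimensional sections are exposed}\label{s5}

In Corollary~\ref{cor}, all proper faces of all finite-dimensional sections are exposed. The next theorem shows that for $L=\mathbb Q$ this cannot be extended to sections of countable dimension. It may be compared with the theorem of Bonnet and Pouzet \cite{BP} that a partial order with no copy of $\mathbb Q$ has a linear extension with no copy of $\mathbb Q$.

\begin{theorem}\label{scat}
Let $Q\subset X$ be a convex set such that, in every section of at most countable dimension, all proper faces of that section are exposed. Then each proper face $F$ of $Q$ is represented by a cortege consisting of consecutive well-ordered blocks, indexed by ordinals and arranged in decreasing order of the index. In particular, this cortege has no subset order isomorphic to $\mathbb Q$.
\end{theorem}

\textit{Proof.}
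Assume that $0\in F$, and let $K:=\{tx\mid t\ge0,\ x\in Q\}$. This is a convex cone, and all sufficiently small positive multiples of any of its points lie in $Q$. We construct an increasing chain of vector subspaces $Y$, each satisfying
\begin{equation}\label{ideal}
Y={\rm span}(Q\cap Y)\qquad\text{and}\qquad (x,y\in K,\ x+y\in Y)\Longrightarrow x,y\in Y.
\end{equation}
The second condition implies that $Q\cap Y$ is a face of $Q$.

Put $Y_0:={\rm span}\,F$. Then $Q\cap Y_0=F$ by Proposition~\ref{p2}. If $x,y\in K$ and $x+y\in Y_0$, choose $\varepsilon>0$ with $\varepsilon x,\varepsilon y\in Q$. The midpoint of these two points lies in $F$, so both lie in $F$. Hence $Y_0$ satisfies \eqref{ideal}.

Enumerate $Q$ as $\{z_\alpha\mid\alpha<\gamma\}$. For $\alpha<\gamma$ put
$$
Y_{\alpha+1}:=\{x\in X\mid tz_\alpha+x\text{ and }tz_\alpha-x\text{ lie in }K+Y_\alpha\text{ for some }t>0\},
$$
and take unions at limit ordinals up to $\gamma$. The set $Y_{\alpha+1}$ is a vector subspace containing $Y_\alpha$ and $z_\alpha$. In particular, $Q\subset Y_\gamma$.

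Property \eqref{ideal} clearly passes to unions of chains. It also passes from $Y_\alpha$ to $Y_{\alpha+1}$. Indeed, for $x\in Y_{\alpha+1}$ write $tz_\alpha+x=a+b$ with $a\in K$ and $b\in Y_\alpha$. Then $a\in K\cap Y_{\alpha+1}$, so $x=a+b-tz_\alpha$ lies in the span of $Q\cap Y_{\alpha+1}$. Next, if $x,y\in K$ and $tz_\alpha-(x+y)\in K+Y_\alpha$, then $tz_\alpha\pm x$ and $tz_\alpha\pm y$ all lie in $K+Y_\alpha$.

\textit{Claim.} Let $\alpha<\gamma$ and $x\in(Q\cap Y_{\alpha+1})\setminus Y_\alpha$. Then some linear function on $X$ vanishes on $Y_\alpha$, is nonnegative on $Q\cap Y_{\alpha+1}$, and is positive at $x$.

To prove the claim, consider the finite sublinear function
$$
p(y):=\inf\{t>0\mid tz_\alpha-y\in K+Y_\alpha\},\qquad y\in Y_{\alpha+1}.
$$
Suppose that $p(x)=0$. Then for each $N$ we can write $z_\alpha-Nx=a_N+b_N$ with $a_N\in K$ and $b_N\in Y_\alpha$. By \eqref{ideal}, all the $b_N$ lie in the span of an at most countable set $C\subset Q\cap Y_\alpha$. Let $M$ be the span of $C\cup\{x,z_\alpha\}$. It contains all the $a_N$.

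The set $Q\cap Y_\alpha\cap M$ is a face of $Q\cap M$ that contains $0$ and omits $x$. By hypothesis it is exposed by a function $h$, which is linear because $h(0)=0$. We have $h(b_N)=0$, $h(a_N)\ge0$ and $h(x)>0$. This gives $h(z_\alpha)\ge Nh(x)$ for all $N$, which is impossible. Hence $p(x)>0$.

By the Hahn--Banach theorem there is a linear function $f\le p$ on $Y_{\alpha+1}$ with $f(x)=p(x)$. For $y\in(K+Y_\alpha)\cap Y_{\alpha+1}$ we have $p(-y)=0$, and so $f(y)\ge0$. Thus $f$ is nonnegative on $Q\cap Y_{\alpha+1}$ and vanishes on $Y_\alpha$. Any linear extension of $f$ to $X$ proves the claim.

Put $Y_{\gamma+1}:=X$. For $\alpha\le\gamma$ let $\mathcal B_\alpha$ be the set of all linear functions on $X$ that vanish on $Y_\alpha$. Well-order it so that the functions nonnegative on $Q\cap Y_{\alpha+1}$ come before all the others. Form a single family, with repetitions, by placing the blocks $\mathcal B_\alpha$ in decreasing order of $\alpha$.

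All members of this family vanish on $Y_0$. Any $x\notin Y_0$ lies in $Y_{\alpha+1}\setminus Y_\alpha$ for a unique $\alpha\le\gamma$. The blocks with index greater than $\alpha$ vanish at $x$, while $\mathcal B_\alpha$ has a first member that does not. So the family satisfies (C2). If $x\in Q\setminus F$, then $\alpha<\gamma$, and the claim shows that this first member is among the functions nonnegative on $Q\cap Y_{\alpha+1}$. It is therefore positive at $x$. Proposition~\ref{p1}($iii$) now gives a cortege of the required form that represents $F$.

Finally, a copy of $\mathbb Q$ in this cortege cannot have two points in one block, since the block would then contain a densely ordered set. Nor can it have at most one point in each block, since it would then embed in a reversed ordinal. \hfill$\square$

\section{The rank of faces exposed in sections of large dimension}\label{s6}

We now ask what happens when $\aleph_n$ is replaced by an arbitrary cardinal. An ultrafilter $U$ on an infinite cardinal $\theta$ is \textit{uniform} if all its members have cardinality $\theta$. It is \textit{regular} if there are sets $B_\eta\in U$, $\eta<\theta$, such that each point of $\theta$ lies in $B_\eta$ for only finitely many $\eta$. By a theorem of Donder \cite{Don}, if $\mathbf V=\mathbf L$, then every uniform ultrafilter on an infinite cardinal is regular.

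It is classical that regular ultrapowers of the real line have large cofinality (cf.\ \cite[Section~4.3]{CK}). The following proof extends this fact to compatible total preorders that need not come from an ultrafilter.

\begin{theorem}\label{large}
Let $\theta>2^{\aleph_0}$ be a regular cardinal on which every uniform ultrafilter is regular. There is a convex set $Q$ with a proper face $\{0\}$ such that all finite-dimensional sections of $Q$ are polytopes, $\{0\}$ is exposed in all sections of dimension less than $\theta$, and every cortege representing $\{0\}$ contains a strictly decreasing sequence of length $\theta^+$.
\end{theorem}

\textit{Proof.}
Let $Z$ be the space of all functions $\theta\to\mathbb R$. Let $T$ consist of those that are positive from some point on, and put $Q_0:=T\cup\{0\}$ and $F_0:=\{0\}$. Take $Q\subset X$ and $P$ from Theorem~\ref{main} with $n=0$. The finite-dimensional sections of $Q$ are then polytopes.

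Let $Y\subset X$ be a vector subspace of dimension less than $\theta$. Since $\theta>2^{\aleph_0}$, the set $P(Y)$ has fewer than $\theta$ elements. Since $\theta$ is regular, there is a single $i<\theta$ at which all functions in $P(Y)\cap T$ are positive. By Theorem~\ref{main}($d$), the function $x\mapsto(Px)(i)$ exposes $\{0\}$ in $Q\cap Y$.

By Theorem~\ref{main}($c$), it remains to find a strictly decreasing sequence of length $\theta^+$ in an arbitrary cortege $\mathcal G$ representing $F_0$. Write $x\preceq y$ if $u_{\mathcal G}(y-x)\ge0$, and $x\prec y$ if $u_{\mathcal G}(y-x)>0$. By Proposition~\ref{p1}($i$), the relation $\preceq$ is a total preorder on $Z$, compatible with addition and with multiplication by positive numbers. Moreover, $x\prec y$ whenever $x(i)<y(i)$ from some point on.

\textit{Claim.} Every subset of $Z$ of cardinality at most $\theta$ has an upper bound for $\preceq$.

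Suppose not, and let $\{z_\eta\mid\eta<\mu\}$ be a set without an upper bound, with the cardinal $\mu\le\theta$ as small as possible. Since $\preceq$ is total, $\mu$ is infinite. For each $\xi<\mu$ choose an upper bound $x_\xi$ of $\{z_\eta\mid\eta\le\xi\}$. Replacing $x_\xi$ by $|x_\xi|+1$, we may assume that it is positive everywhere. Let $1_A$ denote the indicator function of $A$, and put
$$
\mathcal I_\xi:=\{A\subset\theta\mid Nx_\xi1_A\prec x_\xi\text{ for all }N\}.
$$

The family $\mathcal I_\xi$ contains all bounded subsets of $\theta$. No finitely many of its members $A_1,\dots,A_r$ cover $\theta$. Indeed, adding the relations $2rx_\xi1_{A_j}\prec x_\xi$ gives $2\sum_jx_\xi1_{A_j}\prec x_\xi$, whereas for a cover the left-hand side exceeds $x_\xi$ at every point. Hence there is an ultrafilter $U_\xi$ on $\theta$ that contains no member of $\mathcal I_\xi$.

Let $D$ be an ultrafilter on $\mu$ containing all nonempty final segments, and define
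$$
U:=\{A\subset\theta\mid\{\xi<\mu\mid A\in U_\xi\}\in D\}.
$$
This ultrafilter contains no bounded subset of the regular cardinal $\theta$. It is therefore uniform, and so regular by assumption. Take sets $B_\eta\in U$, $\eta<\mu$, such that each point lies in $B_\eta$ for only finitely many $\eta$.

For each $\eta$ there is $\xi(\eta)\ge\eta$ with $B_\eta\in U_{\xi(\eta)}$. Then $B_\eta\notin\mathcal I_{\xi(\eta)}$, so for some $N_\eta$ the nonnegative function
$$
y_\eta:=N_\eta\,x_{\xi(\eta)}1_{B_\eta}
$$
satisfies $x_{\xi(\eta)}\preceq y_\eta$. The sum $y:=1+\sum_{\eta<\mu}y_\eta$ has only finitely many nonzero terms at each point, so it belongs to $Z$. It exceeds every $y_\eta$ at every point. Thus $z_\eta\preceq x_{\xi(\eta)}\preceq y_\eta\prec y$ for all $\eta<\mu$. This contradiction proves the claim.

Now let $p_0$ be the constant function $1$. For $0<\alpha<\theta^+$ choose, by the claim, an upper bound $p_\alpha$ of $\{Np_\beta\mid\beta<\alpha,\ N\ge1\}$. By Proposition~\ref{p1}($ii$), we have $u_{\mathcal G}(p_\alpha)>0$ for all $\alpha$, and $f_{p_\alpha}$ strictly precedes $f_{p_\beta}$ in $\mathcal G$ whenever $\beta<\alpha$. \hfill$\square$

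\smallskip

In the opposite direction we have the following observation. Its proof is the standard use of a fine ultrafilter, as in \cite{BM}, and we include it for completeness.

\begin{proposition}\label{sc}
Let $\kappa$ be a strongly compact cardinal. If a proper face $F$ of a convex set $Q\subset X$ is exposed in all sections of dimension less than $\kappa$, then it is exposed.
\end{proposition}

\textit{Proof.}
Assume that $0\in F$, and let $I$ be the family of subsets of $X$ of cardinality less than $\kappa$. By strong compactness there is a countably complete ultrafilter $U$ on $I$ that contains $\{s\in I\mid x\in s\}$ for every $x\in X$ \cite[Chapter~20]{Jech}. For each $s\in I$ choose a linear function $l_s$ on $X$ that exposes $F$ in $Q\cap{\rm span}\,s$.

By countable completeness, every real function on $I$ is constant on some member of $U$. Let $l(x)$ be this constant for the function $s\mapsto l_s(x)$. Then $l$ is linear. For each $x$ we have $l(x)=l_s(x)$ for some $s$ containing $x$. Hence $l$ vanishes on $F$ and is positive on $Q\setminus F$. \hfill$\square$

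\begin{corollary}\label{ind}
Consider the following statement: there are cardinals $\kappa$ and $\lambda$ such that every proper face that is exposed in all sections of dimension less than $\kappa$ is represented by a cortege of cardinality at most $\lambda$. It is true if there is a strongly compact cardinal. It is false if $\mathbf V=\mathbf L$, even for convex sets whose finite-dimensional sections are polytopes.
\end{corollary}

\textit{Proof.}
The first assertion follows from Proposition~\ref{sc}, with $\lambda=1$. For the second, apply Donder's theorem and Theorem~\ref{large} to a regular cardinal $\theta$ greater than $\kappa$, $\lambda$ and $2^{\aleph_0}$. \hfill$\square$

\section*{Conclusion}

The characterization of faces in \cite{Gor25} needs arbitrary linear orders even for extreme points that are exposed in all sections of dimension at most $\aleph_n$, for any fixed $n$, in sets whose finite-dimensional sections are polytopes. A restriction on the order does appear once all proper faces of the sections of at most countable dimension are exposed.

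If strongly compact cardinals are consistent, then Proposition~\ref{sc} shows that ZFC cannot prove Corollary~\ref{cor} with an arbitrary cardinal in place of $\aleph_n$. Our construction uses subsets of size $n+1$ and so depends on $n$. We do not know whether ZFC proves the corollary for sections of dimension $\aleph_\omega$.

\end{document}
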